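\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\cK}{\mathcal K}
\newcommand{\sK}{\mathsf K}
\newcommand{\sE}{\mathsf E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Exact Feature Exponent of\\ Randomized Kernel Multi-view Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel multi-view discriminant analysis (KMvDA) is made scalable by replacing each Gaussian kernel with $m$ random Fourier features (RFF's). We determine how large $m$ must be. Let $N$ be the ratio of the sample size to the ridge parameter. Suppose that each view has squared radius at most $\rho\log N$, that the effective dimension is at most $N^\sigma$, and that there are at most $N^\kappa$ classes. The ambient dimension is arbitrary. We give an explicit exponent $\theta(\rho,\sigma,\kappa)$, expressed by elliptic integrals, such that $N^{\theta+\epsilon}$ features recover the discriminant subspace up to a vanishing angle. With $N^{\theta-\epsilon}$ features, there are two-view problems with a constant eigengap on which the largest angle is $90^\circ$. We also obtain the exact exponent for spectral approximation of Gaussian kernel matrices by RFF's. It can be strictly larger than the exponent of KMvDA with few classes. The main tool is a sharp, dimension-free Gaussian tail inequality for exponential sums, proved by multiplying the F\"ollmer drift by a complex number.
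\end{abstract}

\section{Introduction}

In multi-view learning the same objects are observed in several ways, for instance as photographs and as sketches, and one looks for a common space in which the observations can be compared. Canonical correlation analysis (CCA)~\cite{Hot} does this for two views without labels. Multi-view discriminant analysis~\cite{Kan} uses labels and treats any number of views. Li, Gui and Li~\cite{LGL} introduced its kernel version, KMvDA. Following the treatment of CCA in~\cite{Lop}, they replaced the Gaussian kernels by $m$ random Fourier features~\cite{RR} and bounded the resulting rotation of the eigenspace. The cost of the method is set by $m$, so the basic question is how small $m$ can be.

Let $n$ be the sample size, $\lambda$ the ridge parameter and $N=n/\lambda$. When the kernel matrices have norm of order $n$, the regularized bound of~\cite{LGL}, which concerns coefficient vectors, becomes informative at about $m=N^8$. Avron et al.~\cite{Avr} showed that $O(N\log N)$ features approximate a regularized kernel matrix spectrally. They also showed that order $N$ is necessary on certain datasets whose radius is at least of order $\log N$. Standardized data at a typical bandwidth have a much smaller radius. For such data the known bounds leave the whole range between the effective dimension and $N$.

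The worst-case improvements that we know of change the features. They sample by leverage or reweight the frequencies~\cite{Bach,Avr,LTOS,EMM,MY}, or they use other random maps~\cite{Ahle,HZA}. Finer results for unmodified random features assume conditions on the data or the target~\cite{RuRo,MMM}, or work in a proportional limit~\cite{LCM}. Among these, \cite{MMM} controls moments of the features by hypercontractivity, which is close in spirit to our use of tail bounds.

\medskip
\noindent\textbf{Our contributions.}\ \ We keep the original features and find the worst-case exponent exactly, in arbitrary dimension. The critical scale of the radius is $\sqrt{\log N}$. For squared radius $\rho\log N$, effective dimension $N^\sigma$ and $N^\kappa\le N^\sigma$ classes, KMvDA needs $N^{\theta+o(1)}$ features, where
\[
\theta=\max\{\Lambda_\sigma(r_0),\ \Lambda_\kappa(r_\kappa)\}
\]
(Theorems~\ref{upper} and~\ref{lower}). Here $\Lambda_\sigma$ is an explicit curve depending on $\rho$, and $r_\sigma$ is its last intersection with the parabola $x^2/2$. The two terms describe two ways to fail. Below the first, a true discriminant direction can be missed. Below the second, a single unusual feature can create a false one. Spectral approximation has exponent $\Lambda_\sigma(r_\sigma)$ (Theorem~\ref{spectral}). As $\rho$ grows, both exponents move from $\sigma$ to $1$, and they reach $1$ at a finite $\rho$.

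The upper bounds rest on Theorem~\ref{tail}, which reduces the tail of a leverage function in any dimension to an obstacle problem in the plane. Such problems are classical in weighted approximation~\cite{ST}. Dimension-free estimates for polynomials and analytic functions have been obtained by localization~\cite{CW,NSV} and by complex hypercontractivity~\cite{EI}. We use instead the stochastic method of F\"ollmer, Borell and Lehec~\cite{Fol,Bor,Leh}. The step that appears to be new is to scale the drift by a complex parameter, which loses nothing in the exponent.

\medskip
\noindent\textbf{Roadmap.}\ \ Section 2 sets up KMvDA. Section 3 proves the tail inequality and its sharpness. Section 4 proves the upper and lower bounds on $m$. Section 5 describes the exponent, and Section 6 concludes.

\section{Preliminaries}

\subsection{Problem setting and notations}

A dataset has views $X_1,\dots,X_v$, where $v\ge2$ is fixed. View $j$ has $n_j$ points in $\mathbb R^{d_j}$, and $n=\sum_jn_j$. Each point belongs to one of $c$ classes. We scale each view so that its kernel is $\exp(-\|x-y\|^2/2)$. As is usual in kernel CCA, we center each view in feature space. Put
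\[
\Phi_j(w)=\bigl(I-\tfrac1{n_j}\mathbf 1\mathbf 1^T\bigr)\bigl(e^{\ii w^Tx}\bigr)_{x\in X_j},\qquad
\psi=\sqrt2\,\re\bigl(e^{\ii\tau}\Phi_j(w)\bigr),
\]
where $w$ is standard Gaussian and $\tau$ is independent and uniform on $[0,2\pi]$. Thus $\psi$ is the centered vector of the features $\sqrt2\cos(w^Tx+\tau)$. The centered kernel matrix and its approximation from $m$ independent features are
\[
K_j=\E\,\Phi_j\Phi_j^*=\E\,\psi\psi^T,\qquad \hat K_j=\frac1m\sum_{i=1}^m\psi_i\psi_i^T .
\]
Translating a view does not change the law of $\psi$. Let $K=\diag(K_1,\dots,K_v)$. The \emph{effective dimension} is $s_\lambda=\tr K(K+\lambda I)^{-1}$.

A hat means that $K$ is replaced by $\hat K$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\mu_1(A)\ge\mu_2(A)\ge\cdots$ for eigenvalues. Throughout, $L=\log N$ and limits are taken as $N\to\infty$. Constants $C$ do not depend on $N$, and ``w.h.p.'' means with probability tending to one.

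\begin{definition}
Let $\rho>0$ and $0<\kappa\le\sigma<1$. The class $\mathcal D_N(\rho,\sigma,\kappa)$ consists of all datasets with at most $v$ views, each paired with a number $\lambda>0$, such that every view lies in a ball of squared radius $\rho L$ and
\[
n/\lambda\le N,\qquad s_\lambda\le N^\sigma,\qquad \min\{c,s_\lambda\}\le N^\kappa .
\]
\end{definition}
When $\kappa=\sigma$, the number of classes is unrestricted.

\subsection{Kernel multi-view discriminant analysis}

Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant on each class, across all views. Let $H=P-\frac1n\mathbf 1\mathbf 1^T$. Regularized KMvDA solves
\begin{equation}\label{pencil}
KHKz=\nu\,\bigl(K(I-P)K+\lambda^pK^{2-p}\bigr)z,\qquad z\in\operatorname{range}K .
\end{equation}
For $p=2$ the penalty is a multiple of the identity, as in~\cite{LGL}. For $p=1$ it is the squared feature-space norm. All our results hold for both choices. Define
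\[
g(x)=\frac{x^p}{1+x^p},\qquad G=g(K/\lambda),\qquad M=HGH .
\]
Put $\mu=\nu/(1+\nu)$. Since $K\mathbf 1=0$, equation~(\ref{pencil}) is equivalent to $GHKz=\mu Kz$. For $\mu>0$, it follows that
\[
u=HKz\quad\text{satisfies}\quad Mu=\mu u\quad\text{and}\quad Kz=Gu/\mu .
\]
Conversely, every such eigenvector of $M$ gives a solution. The vector $Kz$ lists one coordinate of all training points in the common space, and $u$ lists their class centroids. So $GH$ determines the whole embedding of the training set.

\subsection{Eigenspace comparison}

The \emph{discriminant subspace} of dimension $l$ is the span of the top $l$ eigenvectors of $M$. Its eigengap is $\Delta_l=\mu_l(M)-\mu_{l+1}(M)$. Let $\Theta_l$ denote the canonical angles between this subspace and the corresponding subspace for $\hat M$. The Davis--Kahan theorem~\cite{DK} and Weyl's inequality give
\begin{equation}\label{dk}
\|\sin\Theta_l\|\le2\|\hat M-M\|/\Delta_l .
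\end{equation}

\section{A Dimension-free Tail Inequality}

\subsection{The extremal function}

For $0<a<b$, let $k=a/b$. Let $\sK,\sE$ be the complete elliptic integrals of the first and second kind with modulus $k$, and let $\sK',\sE'$ be those with modulus $\sqrt{1-k^2}$. Set
\begin{equation}\label{param}
R=\frac b\pi(\sK-\sE),\qquad h=\frac{b^2}\pi\bigl(k^2\sK\sK'-(\sK-\sE)\sE'\bigr),\qquad b_*^2=\frac{a^2\sK}{\sK-\sE}.
\end{equation}
We have $b_*>b$, because $\sK-\sE<k^2\sK$. Write $Q(s)=\sqrt{(s^2-a^2)(b^2-s^2)}$.

\begin{lemma}\label{obstacle}
For all $R,h>0$ there is a unique pair $(a,b)$ satisfying~(\ref{param}). Among the subharmonic functions $u$ on $\mathbb C$ with
\begin{equation}\label{constraints}
u(\zeta)\le h+2R|\im\zeta|\quad(\zeta\in\mathbb C),\qquad u(x)\le x^2/2\quad(x\in\mathbb R),
\end{equation}
there is a largest one, $U=U_{R,h}$. It is Lipschitz, even and invariant under conjugation. It equals $x^2/2$ on $[0,a]$ and $h$ on $[b,\infty)$, and
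\begin{equation}\label{Uprime}
U'(x)=2Rx\int_x^b\frac{b_*^2-s^2}{s^2Q(s)}\,ds\in(0,x)\qquad(a<x<b).
\end{equation}
Both $a=a(R,h)$ and $U_{R,h}(x)$ are continuous in their arguments, and $a$ is strictly increasing in $h$.
\end{lemma}

\begin{proof}
Start from any $0<a<b$ and define $R,h$ by~(\ref{param}). Continue $Q$ from $(a,b)$ to the upper half-plane. Its boundary values are $\ii|Q|$ on $(0,a)$ and $-\ii|Q|$ on $(b,\infty)$. Also $Q(-\bar\zeta)=-\overline{Q(\zeta)}$, and $Q(\zeta)=-\ii\zeta^2+O(1)$ at infinity. For $\im\zeta\ge0$ put
\[
W(\zeta)=2R\int_\zeta^\infty\frac{b_*^2-s^2}{s^2Q(s)}\,ds,\qquad U(\zeta)=U(\bar\zeta)=\re\int_0^\zeta sW(s)\,ds .
\]
The first integrand is even near $0$, so $W$ has a simple pole there. Hence $\zeta W(\zeta)$ is continuous on the closed half-plane. At infinity it equals $-2\ii R+O(|\zeta|^{-2})$. Therefore $U$ is Lipschitz and $U=2R|\im\zeta|+O(1)$. The symmetry of $Q$ makes $U$ even.

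We use the standard integrals
\begin{gather*}
\int_b^\infty\frac{ds}{|Q|}=\frac{\sK}b,\qquad \int_b^\infty\frac{ds}{s^2|Q|}=\frac{\sK-\sE}{a^2b},\\
\int_a^b\frac{ds}{Q}=\frac{\sK'}b,\qquad \int_a^b\frac{ds}{s^2Q}=\frac{\sE'}{a^2b},\qquad \int_a^b\frac{s^2ds}{Q}=b\sE'.
\end{gather*}
The first two give $W(b)=0$. The next two and Legendre's relation give
\[
W(a)=\tfrac2\pi(\sK\sE'+\sE\sK'-\sK\sK')=1 .
\]
On $(0,a)$ we thus have $\re W=1$ and $\im W<0$. On $(a,b)$, $W$ is real and decreases from $1$ to $0$. On $(b,\infty)$ we have $\re W=0$ and $\im W<0$, because $W(b)=0$ and $b_*^2-s^2$ changes sign once, from positive to negative. Integration by parts gives
\[
U(b)=\frac{a^2}2+\int_a^bxW\,dx=R\int_a^b\frac{b_*^2-x^2}{Q}\,dx=h .
\]
This proves the stated formulas on the real axis.

The distributional Laplacian of $U$ is the measure $-2\im(xW(x))\,dx\ge0$ on $\mathbb R$. So $U$ is subharmonic, and it is harmonic off $S=\{x\in\mathbb R:|x|\le a\text{ or }|x|\ge b\}$. In each half-plane $U-2R|\im\zeta|$ is bounded and harmonic, with boundary values at most $h$. Hence $U$ satisfies~(\ref{constraints}). If $u$ also satisfies~(\ref{constraints}), then $u-U$ is bounded above, subharmonic off $S$, and nonpositive on $S$. The extended maximum principle~\cite[Section 3.6]{Ran} gives $u\le U$.

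The ratio $R/a=(\sK-\sE)/(\pi k)$ increases from $0$ to $\infty$ with $k$, and $a^2/2<h<b^2/2$. So the continuous map $k\mapsto R^2/h$ tends to $0$ as $k\to0$ and to $\infty$ as $k\to1$. Scaling $b$ then gives existence of $(a,b)$. The pair is unique because $(R,h)$ determines $U$, which determines $a$ and $b$. Thus $k\mapsto R^2/h$ is an increasing homeomorphism, and the continuity claims follow. Finally, increasing $h$ with $R$ fixed decreases $k$, hence decreases $R/a$.
\end{proof}

The formulas give the scaling rule $U_{R\sqrt L,\,hL}(x\sqrt L)=L\,U_{R,h}(x)$.

\subsection{The inequality}

We use two facts about entropy relative to the standard Gaussian measure on $\mathbb R^d$; see~\cite{Fol} and~\cite[Proposition 1, Theorem 2, Lemma 10]{Leh}.
\begin{itemize}
\item[(F1)] If $B$ is a Brownian motion and $(\beta_s)$ is an adapted drift, then the law of $B_1+\int_0^1\beta_s\,ds$ has relative entropy at most $\frac12\E\int_0^1\|\beta_s\|^2ds$.
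\item[(F2)] Every law of finite relative entropy has such a representation, on some filtered probability space, for which equality holds.
\end{itemize}
An \emph{exponential sum of radius $R$} is a finite sum $F(w)=\sum_je^{\ii w^Tx_j}\xi_j$, where $x_j\in\mathbb R^d$, $\|x_j\|\le R$, and the $\xi_j$ are complex vectors.

\begin{thm}\label{tail}
Let $F$ be an exponential sum of radius $R$, in any dimension. Suppose that $\|F\|^2\le e^h$ on $\mathbb R^d$ and that $\E\|F(w)\|^2\le1$ for standard Gaussian $w$. Then for every $r\ge0$,
\[
\PP\bigl\{\log\|F(w)\|^2>U_{R,h}(r)\bigr\}\le e^{-r^2/2}.
\]
\end{thm}

\begin{proof}
Fix $t>U(r)\ge0$ and let $A=\{\log\|F\|^2\ge t\}$. It suffices to prove $\PP(A)\le e^{-r^2/2}$, so assume $\PP(A)>0$. Markov's inequality gives $\PP(A)<1$. Write $\PP(A)=e^{-r_1^2/2}$ with $r_1>0$. The Gaussian law conditioned on $A$ has relative entropy $r_1^2/2$. Represent it by (F2), and put $V=r_1^{-1}\int_0^1\beta_s\,ds$. Then $\E\|V\|\le1$, and $B_1+r_1V\in A$ almost surely. Define
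\[
u(\zeta)=\E\log\|F(B_1+\zeta V)\|^2,\qquad\zeta\in\mathbb C .
\]
In particular, $u(r_1)\ge t$.

For each outcome, $\zeta\mapsto F(B_1+\zeta V)$ is entire of exponential type at most $R\|V\|$, and has norm at most $e^{h/2}$ on the real axis. So the integrand is subharmonic. By the Phragm\'en--Lindel\"of theorem it is at most $h+2R\|V\||\im\zeta|$. This integrable majorant lets us apply Fatou's lemma and Fubini's theorem. They show that $u$ is subharmonic, and $u(\zeta)\le h+2R|\im\zeta|$.

For real $x$, apply (F1) to the drift $x\beta_s/r_1$. The law of $B_1+xV$ has relative entropy at most $x^2/2$. The Gibbs variational inequality therefore gives
\[
u(x)\le\log\E\|F(w)\|^2+x^2/2\le x^2/2 .
\]
Thus $u$ satisfies~(\ref{constraints}), and Lemma~\ref{obstacle} yields $U(r)<t\le u(r_1)\le U(r_1)$. Since $U$ is nondecreasing on $[0,\infty)$, we get $r_1>r$.
\end{proof}

\subsection{Sharpness}

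The next lemma shows that Theorem~\ref{tail} is attained in the exponent, already for $d=1$. We use the one-variable case of H\"ormander's extension theorem~\cite[Theorem 15.1.3]{Hor}. It states that if $\phi$ is subharmonic and Lipschitz on $\mathbb C$ with $\phi(0)=0$, then some entire $f_0$ has $f_0(0)=1$ and
\[
\int_{\mathbb C}|f_0|^2e^{-\phi}(1+|\zeta|^2)^{-3}\le C,
\]
where $C$ depends only on the Lipschitz constant. The sub-mean inequality on unit discs then gives $|f_0(\zeta)|^2\le C(1+|\zeta|)^6e^{\phi(\zeta)}$.

\begin{lemma}\label{poly}
Let $0<R<R'$, $0<h\le1$, $r>0$ and $U=U_{R,h}$. There is a continuous even function $\omega:\mathbb R\to[0,1]$, vanishing only at $\pm r$ and equal to $1$ for large $|x|$, with the following property. For each $\epsilon\in(0,1)$ there are a neighborhood $I_0$ of $r$ and a number $T_0\ge2$ such that, for $T\ge T_0$ and large $N$, some real even trigonometric polynomial $f$ of period $2T$, with frequencies in $[-R'L,R'L]$, satisfies
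\[
f(x)^2\le N^{\epsilon+\min\{h,\,x^2/2-\omega(x)\}}\quad(x\in\mathbb R),\qquad
f(x)^2\ge N^{U(r)-\epsilon}\quad(x\in I_0).
\]
\end{lemma}

\begin{proof}
For an integer $j$, take $f_0$ as above for $\phi(\zeta)=j\,(U(r+\zeta/j)-U(r))$. The Lipschitz constant does not depend on $j$. Put
\[
f_1(\zeta)=e^{jU(r)/2}f_0\bigl(j(\zeta-r)\bigr)\frac{\zeta+r}{2r},\quad
f_2(\zeta)=f_1(\zeta)+f_1(-\zeta),\quad
f_3(\zeta)=\frac{f_2(\zeta)+\overline{f_2(\bar\zeta)}}2 .
\]
Then $f_3$ is even and real on $\mathbb R$, with $f_3(r)^2=e^{jU(r)}$ and $|f_3(\zeta)|^2\le Cj^6(1+|\zeta|)^8e^{jU(\zeta)}$. Its exponential type is at most $jR$.

The function $\sin^4x/x^2$ has a unique global maximum on $(0,\infty)$. Rescale it to an even entire function $\chi$ of finite type such that $0\le\chi\le1$ on $\mathbb R$, with $\chi=1$ exactly at $\pm r$. Let $\eta$ be $R'-R$ divided by the type of $\chi$, and set $\omega=\min\{1,-\frac\eta2\log\chi\}$.

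The function $f_4=f_3\chi^{\lfloor\eta j\rfloor}$ has type at most $jR'$. Since $(1+|x|)^8\chi^4$ is bounded, we can fix $j$ so large that
\[
f_4^2\le e^{j(U+\epsilon/2)}\chi^{\eta j}\quad\text{on }\mathbb R .
\]
By continuity, $f_4^2\ge e^{j(U(r)-\epsilon/2)}$ on a bounded neighborhood $I_0$ of $r$. Now $f_5=f_4^{\lfloor L/j\rfloor}$ has type at most $R'L$. For large $N$ it satisfies
\[
f_5^2\le N^{U+\epsilon/2}\chi^{\eta L/2}\quad\text{on }\mathbb R,\qquad f_5^2\ge C^{-1}N^{U(r)-\epsilon/2}\quad\text{on }I_0 .
\]

Let $f(x)=\sum_{i\in\mathbb Z}f_5(x+2Ti)$. By the Paley--Wiener theorem, $f$ is a trigonometric polynomial with the required frequencies. For $|x|\le T$, the terms with $i\ne0$ contribute at most $N\sum_{i\neq0}(C/(Ti)^2)^{\eta L/4}$. This is at most $1/N$ once $T$ exceeds a suitable constant. Both claimed bounds follow on $[-T,T]$, which we may assume contains $I_0$. For $|x|>T\ge2$ the minimum in the upper bound equals $h$, so periodicity completes the proof.
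\end{proof}

Let $X$ be Gaussian with mean zero and variance $1/L$. Its density is $\sqrt{L/2\pi}\,N^{-x^2/2}$, and $\PP\{|X|\ge x\}\le N^{-x^2/2}$. Let $I$ be a neighborhood of $r$ and put $\omega_I=\inf_{|x|\notin I}\omega(x)>0$. Integrating separately over $|x|\le2$ and $|x|>2$ gives the last two of the following bounds:
\begin{equation}\label{moments}
\PP\{X\in I_0\}\ge\frac{N^{-r^2/2}}{C},\quad
\E f(X)^2\le C\sqrt L\,N^\epsilon,\quad
\E f(X)^2\mathbf 1_{|X|\notin I}\le C\sqrt L\,N^{\epsilon-\omega_I}.
\end{equation}

\section{KMvDA with Randomized Kernels}

\subsection{The exponent}

Fix $\rho>0$. For $0\le\sigma<1$ define
\[
\Lambda_\sigma(x)=\sigma+U_{\sqrt\rho,\,1-\sigma}(x),\qquad r_\sigma=\max\{x\ge0:\Lambda_\sigma(x)=x^2/2\},
\]
and put
\begin{equation}\label{theta}
\theta=\theta(\rho,\sigma,\kappa)=\max\{\Lambda_\sigma(r_0),\ \Lambda_\kappa(r_\kappa)\}.
\end{equation}
By Lemma~\ref{obstacle}, the function $x^2/2-\Lambda_\sigma(x)$ equals $-\sigma$ on $[0,a(\sqrt\rho,1-\sigma)]$ and is strictly increasing afterwards. Hence $r_0=a(\sqrt\rho,1)<\sqrt2$, and $r_\sigma$ is continuous on $[0,1)$.

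The function $(1-\sigma)U_{\sqrt\rho,1}$ satisfies~(\ref{constraints}) with $R=\sqrt\rho$ and $h=1-\sigma$. So $\Lambda_\sigma\ge\sigma+(1-\sigma)\Lambda_0$, and therefore
\begin{equation}\label{strict}
\Lambda_\sigma(r_0)>r_0^2/2\quad\text{and}\quad r_\sigma>r_0\qquad(0<\sigma<1).
\end{equation}

\subsection{The upper bound}

Call an exponential sum $F$ \emph{$\sigma$-admissible} if it has radius $\sqrt{\rho L}$, satisfies $\|F\|^2\le N$, and has $\E\|F\|^2\le N^\sigma$. Theorem~\ref{tail}, applied to $N^{-\sigma/2}F$, and the scaling rule give
\begin{equation}\label{quantile}
\PP\{\|F\|^2>N^{\Lambda_\sigma(x)}\}\le N^{-x^2/2}\qquad(x\ge0).
\end{equation}
Moreover, every event $A$ with $\PP(A)\le N^{-x^2/2}$ satisfies
\begin{equation}\label{ui}
\E\|F\|^2\mathbf 1_A\le(1+L)\,N^{\Lambda_\sigma(x)-x^2/2}.
\end{equation}
Indeed, $\Lambda_\sigma(x)-x^2/2$ is nonincreasing. So by~(\ref{quantile}), the decreasing rearrangement of $\|F\|^2$ at a point $q\le N^{-x^2/2}$ is at most $\min\{N,\,N^{\Lambda_\sigma(x)-x^2/2}/q\}$. Integrating in $q$ gives~(\ref{ui}).

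\begin{lemma}\label{sampling}
Let $F$ be $\sigma$-admissible and let $\Omega\subset\mathbb R^d$ be measurable. Put $y=\sqrt2\re(e^{\ii\tau}F(w))\mathbf 1_\Omega(w)$, and suppose that $\Sigma=\E yy^T\preceq I$. Let $\hat\Sigma$ be the average of $m$ independent copies of $yy^T$. For each $\epsilon>0$ there is $\delta=\delta(\rho,\sigma,\epsilon)>0$ such that, for large $N$, each of the following holds with probability at least $1-N^{-\delta}$.
\begin{itemize}
\item[(a)] If $m\ge N^{\Lambda_\sigma(r_\sigma)+\epsilon}$, then $\|\hat\Sigma-\Sigma\|\le N^{-\delta}$.
\item[(b)] If $m\ge N^{\Lambda_\sigma(r_0)+\epsilon}$ and $\Omega=\mathbb R^d$, then $\hat\Sigma\succeq\Sigma-N^{-\delta}I$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r=r_\sigma$ in (a) and $r=r_0$ in (b). Choose $x>r$ with $\Lambda_\sigma(x)\le\Lambda_\sigma(r)+\epsilon/2$. The event $A=\{\|F\|^2>N^{\Lambda_\sigma(x)}\}$ has probability at most $N^{-x^2/2}$.

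We use~\cite[Theorem 3.1]{RV}. If a random vector has norm at most $B$ and second moment matrix at most $I$, then the empirical second moment matrix of $m$ copies has expected operator error at most $CB\sqrt{(\log m)/m}$, provided this quantity is below $1$. For $y\mathbf 1_{A^c}$, the error is at most $C\sqrt L\,N^{-\epsilon/4}$.

In (a), inequality~(\ref{ui}) shows that $\E\|y\|^2\mathbf 1_A$ is at most a negative power of $N$, since $x>r_\sigma$. This bounds the omitted part of $\Sigma$ and the expected norm of the omitted part of $\hat\Sigma$.

In (b), the omitted part of $\hat\Sigma$ is positive semidefinite and may be dropped. For a real unit vector $e$, the scalar sum $e^TF$ is $0$-admissible, because $\E|e^TF|^2=e^T\Sigma e\le1$. Hence
\[
\E(e^Ty)^2\mathbf 1_A=\E|e^TF|^2\mathbf 1_A\le(1+L)N^{\Lambda_0(x)-x^2/2}.
\]
This is at most a negative power of $N$, since $x>r_0$. Markov's inequality finishes both cases.
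\end{proof}

The proof of the next theorem combines a one-sided bound on the whole space with a two-sided bound on the class directions. A similar division is familiar from sketched least squares~\cite{DMMS}.

\begin{thm}\label{upper}
For every $\epsilon>0$ there is $\delta>0$ such that the following holds for large $N$. For every problem in $\mathcal D_N(\rho,\sigma,\kappa)$ and every $m\ge N^{\theta+\epsilon}$, with probability at least $1-N^{-\delta}$,
\[
\|(\hat G-G)H\|\le N^{-\delta}\qquad\text{and}\qquad\|\sin\Theta_l\|\le2N^{-\delta}/\Delta_l\quad\text{for all }l\text{ with }\Delta_l>0 .
\]
\end{thm}

\begin{proof}
Fix a view and translate its ball to the origin. Put
\[
A=K_j+\lambda I,\qquad E=\hat K_j-K_j,\qquad Z=\lambda(\hat A^{-1}-A^{-1}).
\]
Let $\Pi$ be any deterministic orthogonal projection of rank at most $2c$. The sum $A^{-1/2}\Phi_j$ is $\sigma$-admissible. The sum $\sqrt\lambda\,\Pi A^{-1}\Phi_j$ is $\kappa$-admissible, since its mean square is $\lambda\tr(\Pi A^{-1}K_jA^{-1})\le\min\{c/2,s_\lambda\}$. Both have second moment matrix at most $I$.

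Apply Lemma~\ref{sampling}(b) to the first sum and Lemma~\ref{sampling}(a) to the second. For some $\eta=N^{-\delta'}$, with probability at least $1-2\eta$,
\[
\hat A\succeq(1-\eta)A,\qquad\|\lambda\Pi A^{-1}EA^{-1}\Pi\|\le\eta .
\]
The first inequality gives $Y:=2\eta I-Z\succeq0$, and $\|Y\|\le2$. The identity
\[
\hat A^{-1}-A^{-1}=-A^{-1}EA^{-1}+A^{-1}E\hat A^{-1}EA^{-1}
\]
and the second inequality give $\Pi Y\Pi\preceq3\eta\Pi$. Therefore $\|Y\Pi\|^2\le\|Y\|\,\|\Pi Y\Pi\|\le6\eta$, and so $\|Z\Pi\|\le5\sqrt\eta$.

Let $P_j$ project onto the vectors of view $j$ that are constant on classes, and let $G_j=g(K_j/\lambda)$. If $p=1$, then $\hat G_j-G_j=-Z$, and we take $\Pi=P_j$. If $p=2$, then $I-G_j=\re[\ii\lambda(K_j+\ii\lambda I)^{-1}]$. The resolvent identity gives
\[
\hat G_j-G_j=-\re(\ii\hat\Psi Z\Psi),\qquad\Psi=(K_j+\lambda I)(K_j+\ii\lambda I)^{-1},
\]
where $\|\Psi\|,\|\hat\Psi\|\le\sqrt2$. In this case let $\Pi$ project onto the span of the real and imaginary parts of the columns of $\Psi P_j$.

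In both cases $\|(\hat G_j-G_j)P_j\|\le10\sqrt\eta$. Since $H=\diag(P_j)H$, a union bound over the views proves the first claim. The second follows from~(\ref{dk}).
\end{proof}

\subsection{The lower bound}

We first build one view in which the random features move an eigenvalue across a spectral gap. A second view then turns this move into a right angle.

\begin{lemma}\label{rankone}
Let $0\preceq A_-\preceq A_+$ differ by a matrix of rank one, and suppose that one of them has at most $q$ distinct eigenvalues. Let $t_0>0$ and $\gamma>1$. Suppose that some $u\ne0$ satisfies
\[
\langle u,(A_++t_0)u\rangle\ge\gamma^q\langle u,(A_-+t_0)u\rangle .
\]
Then there is an index $l$ such that $t=\mu_l(A_-)+(1-1/\gamma)t_0$ satisfies $\mu_l(A_+)\ge\gamma t$.
\end{lemma}

\begin{proof}
All but one of the eigenvalues of $(A_-+t_0)^{-1}(A_++t_0)$ equal $1$, and the remaining one is at least $\gamma^q$. Taking determinants,
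\[
\prod_l\frac{\mu_l(A_+)+t_0}{\mu_l(A_-)+t_0}\ge\gamma^q .
\]
By interlacing, $\mu_{l-1}(A_-)\ge\mu_l(A_+)\ge\mu_l(A_-)\ge\mu_{l+1}(A_+)$. So at most $q$ factors differ from $1$. One factor is therefore at least $\gamma$, which is the claim.
\end{proof}

\subsubsection{The hard view}

Let $0<\alpha<1$ and $T\ge2$ be constants. Put
\[
D=\lfloor N^\alpha\rfloor,\qquad t_0=L/N,\qquad\Gamma=\{y\in\tfrac\pi T\mathbb Z:y^2\le\rho L^2-L\},
\]
so that $|\Gamma|=O(L)$. The \emph{sites} are the points
\[
(y/\sqrt L,\ \pm e_j)\in\mathbb R\times\mathbb R^{D+1},\qquad y\in\Gamma,\quad 0\le j\le D .
\]
Their squared norms are at most $\rho L$. The sites with a given $j$ form block $j$. Give block $0$ mass $\pi_0=1/2$ and every other block mass $\pi_j=1/(2D)$, uniformly within blocks. These masses will be realized by repeating points.

Let $\mathcal L$ be the space of real functions of mean zero on the sites, with the $L^2$ inner product of this measure. For $u\in\mathcal L$, let $F_u(w)$ be the mean of $u(x)e^{\ii w^Tx}$ over the sites. The centered kernel matrix divided by the number of points acts on $\mathcal L$ as an operator $\cK$, and
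\[
\langle u,\cK u\rangle=\E|F_u(w)|^2,\qquad\langle u,\psi\rangle=\sqrt2\re(e^{\ii\tau}F_u(w)),\qquad\hat\cK=\frac1m\sum_i\psi_i\otimes\psi_i .
\]

\noindent\textbf{Spectrum.}\ \ Before centering, the kernel operator is the tensor product of an operator on $\Gamma$ and an operator on $\{\pm e_j\}$. The second factor preserves the three-dimensional space of functions that are constant on $\{\pm e_j:j\ge1\}$. On the orthogonal complement, it acts by one scalar on odd functions and by another on even functions. Let $\mathcal V_0\subset\mathcal L$ consist of the functions that depend only on $y$ outside block $0$. It follows that $\mathcal V_0$ is invariant under $\cK$, that $\dim\mathcal V_0\le3|\Gamma|$, and that $\cK$ has at most $5|\Gamma|$ distinct eigenvalues.

\medskip
\noindent\textbf{Test functions.}\ \ Write $w=(\sqrt L\,X,w_0,\dots,w_D)$ and $\varsigma=\E\sin^2w_0=(1-e^{-2})/2$. Let $f(X)=\sum_{y\in\Gamma}f_ye^{\ii yX}$ have real coefficients, and let $\beta\in\mathbb R^{D+1}$. Define $u=u[f,\beta]\in\mathcal L$ to have the value $\pm|\Gamma|f_y\beta_j/\pi_j$ at $(y/\sqrt L,\pm e_j)$. Direct calculation and Parseval's identity give
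\begin{equation}\label{test}
F_u(w)=\ii f(X)\sum_j\beta_j\sin w_j,\qquad\|u\|^2\le|\Gamma|\,\|f\|_\infty^2\sum_j\beta_j^2/\pi_j .
\end{equation}

We always apply Lemma~\ref{poly} with $R<R'<\sqrt\rho$, and take $T$ large enough. Then both $f$ and $f^\sharp=\ii\sin(\pi X/T)f$ have real coefficients and, for large $N$, frequencies in $\Gamma$. If the lemma is applied with $h=1-\alpha$, then~(\ref{moments}) and~(\ref{test}) give
\begin{equation}\label{cost}
\langle u,(\cK+t_0)u\rangle\le N^{2\epsilon}\|\beta\|^2\qquad\text{for }u=u[f,\beta]\text{ and }u=u[f^\sharp,\beta].
\end{equation}
Write $\tilde\Lambda=\alpha+U_{R,1-\alpha}$. This tends to $\Lambda_\sigma$ as $R\uparrow\sqrt\rho$ and $\alpha\uparrow\sigma$, and likewise with $\kappa$ in place of $\sigma$.

\medskip
\noindent\textbf{Classes.}\ \ Given a partition of the sites into classes, let $\mathcal V\subset\mathcal L$ consist of the functions that are constant on classes. Given also $t>0$, let $M_1$ and $\hat M_1$ be the compressions of $g(\cK/t)$ and $g(\hat\cK/t)$ to $\mathcal V$. In the next two lemmas, $\gamma>1$ is a constant, while $l$ and $t$ are deterministic and depend on $N$. Conditions on eigenvalues whose index is out of range are omitted.

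\subsubsection{A false direction}

\begin{lemma}\label{false}
Let $m=N^{\theta'}$ with $\Lambda_\sigma(r_0)<\theta'<\Lambda_\kappa(r_\kappa)$. Let every site be its own class. There are $\alpha<\kappa$, $T$, $\gamma$, $l$ and $t$, with $2/N\le t=o(1)$, such that
\[
\mu_{l-1}(M_1)\ge g(\gamma),\qquad\mu_l(M_1)\le\tfrac12,\qquad\text{and w.h.p.}\quad\mu_l(\hat M_1)\ge g(\gamma)-o(1).
\]
\end{lemma}

\begin{proof}
Since $\sqrt{2\theta'}<r_\kappa$, we have $\Lambda_\kappa(\sqrt{2\theta'})>\theta'$. By continuity we can choose $r>0$, $R<\sqrt\rho$, $\alpha<\kappa$ and $\epsilon>0$ with
\[
r^2/2+\epsilon<\theta'<\tilde\Lambda(r)-5\epsilon .
\]
Take $f$ and $I_0$ from Lemma~\ref{poly} with $h=1-\alpha$. Call a feature \emph{heavy} if
\[
X\in I_0,\qquad|\sin\tau|\ge\tfrac12,\qquad\sum_{j\ge1}\sin^2w_j\ge D/4 .
\]
By~(\ref{moments}) and the law of large numbers, a feature is heavy with probability at least $N^{-r^2/2}/C$. For a heavy feature $\psi$, let $\beta$ be the unit vector along $(0,\sin w_1,\dots,\sin w_D)$, and let $u=u[f,\beta]$. By~(\ref{test}) and~(\ref{cost}),
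\begin{equation}\label{heavy}
\frac{\langle u,\psi\rangle^2}m\ge\frac{Df(X)^2}{8m}\ge\frac{N^{4\epsilon}}{16}\ge N^\epsilon\langle u,(\cK+t_0)u\rangle .
\end{equation}

Choose a constant $\gamma>1$ with $\gamma^{5|\Gamma|}\le N^\epsilon$. Apply Lemma~\ref{rankone} to $A_-=\cK$ and $A_+=\cK+\psi\otimes\psi/m$. With interlacing, it gives a pair $(l,t)$ such that
\[
\mu_{l-1}(\cK)\ge\mu_l(A_+)\ge\gamma t,\qquad\mu_l(\cK)\le t .
\]
Here $t\ge(1-1/\gamma)t_0\ge2/N$, and $(\gamma-1)t\le\|\psi\|^2/m\le2/m$.

The index $l$ is the first occurrence of an eigenvalue of $\cK$, and it determines $t$. So there are at most $5|\Gamma|$ possible pairs. Fix one that works for a set of features of probability at least $N^{-r^2/2}/L^2$. W.h.p.\ the last $\lfloor m/L\rfloor$ features contain a member $\psi$ of this set.

There are at most $N^\sigma$ sites, and $1/t_0\le N$. Hence Lemma~\ref{sampling}(b) applies to the remaining features, after multiplication by $(\cK+t_0)^{-1/2}$. W.h.p.,
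\[
\hat\cK+t_0\succeq(1-o(1))\,(\cK+t_0+\psi\otimes\psi/m).
\]
Since $t_0=O(t)$, this gives $\mu_l(\hat\cK)\ge(\gamma-o(1))t$. Finally, $\mathcal V=\mathcal L$, and $g$ is increasing with $g(1)=1/2$.
\end{proof}

\subsubsection{A missed direction}

In the next construction, block $0$ contains a class contrast that needs frequencies near $r_0$. Such frequencies do occur in the sample. However, they have so much leverage on the other blocks that they cannot be used.

\begin{lemma}\label{missed}
Let $m=N^{\theta'}$ with $r_0^2/2<\theta'<\Lambda_\sigma(r_0)$. Let each site in block $0$ be its own class, and group the other sites by their value of $y$, so that $\mathcal V=\mathcal V_0$. There are $\alpha<\sigma$, $T$, $\gamma$, $l$ and $t$, with $2/N\le t=o(1)$, such that
\[
\mu_l(M_1)\ge g(\gamma),\qquad\mu_{l+1}(M_1)\le\tfrac12,\qquad\text{and w.h.p.}\quad\mu_l(\hat M_1)\le\tfrac12+o(1).
\]
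\end{lemma}

\begin{proof}
By continuity, choose $R<\sqrt\rho$, $\alpha<\sigma$ and $\epsilon>0$ with
\begin{equation}\label{choice}
\Lambda_{2\epsilon}(r_{2\epsilon})<\theta'<\tilde\Lambda(r_0)-6\epsilon .
\end{equation}
Take $f$ and $I_0$ from Lemma~\ref{poly} with $h=1-\alpha$ and $r=r_0$. Since $a$ is strictly increasing in $h$, we can choose an interval $I=[x_1,x_2]\subset I_0$ with
\[
a(\sqrt\rho,1-\epsilon)<x_1<x_2<r_0,\qquad x_1^2/2\ge r_0^2/2-\epsilon .
\]
Call a feature \emph{rare} if $|X|\in I$. Let $\cK'$ and $\hat\cK'$ be obtained from $\cK$ and $\hat\cK$ by replacing rare features with zero.

\medskip
\noindent\textbf{Removing the rare features moves an eigenvalue.}\ \ Let $r$ be the midpoint of $I$. Choose $R^\circ<\sqrt\rho$ and $h^\circ<1$ with $r<a(R^\circ,h^\circ)$, so that $U_{R^\circ,h^\circ}(r)=r^2/2$. Apply Lemma~\ref{poly} with these parameters and with an accuracy $\epsilon_1$ satisfying $5\epsilon_1<\min\{\omega_I,1-h^\circ\}$. Call the resulting polynomial $f^\circ$. We use the same $T$ for $f$ and $f^\circ$. By~(\ref{moments}) and~(\ref{test}), the function $u^\circ=u[f^\circ,e_0]\in\mathcal V$ satisfies
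\[
\langle u^\circ,\cK u^\circ\rangle\ge N^{-\epsilon_1}/C,\qquad\langle u^\circ,(\cK'+t_0)u^\circ\rangle\le N^{-3\epsilon_1}.
\]

Let $A_+$ and $A'$ be the compressions of $\cK$ and $\cK'$ to $\mathcal V$. Put
\[
\xi=\frac{(A_+-A')u^\circ}{\langle u^\circ,(A_+-A')u^\circ\rangle^{1/2}},\qquad A_-=A_+-\xi\otimes\xi .
\]
By Cauchy--Schwarz, $A'\preceq A_-$, and their quadratic forms agree at $u^\circ$. So Lemma~\ref{rankone} applies with a constant $\gamma>1$ such that $\gamma^{3|\Gamma|}\le N^{\epsilon_1}$. It gives $l$ and $t\ge(1-1/\gamma)t_0\ge 2/N$ with
\[
\mu_l(A_+)\ge\gamma t,\qquad\mu_{l+1}(A_+)\le\mu_l(A_-)\le t .
\]
Since $\mathcal V$ is invariant under $\cK$, the claims about $M_1$ follow. There is also a subspace $\mathcal W\subset\mathcal V$ of codimension $l-1$ on which $\langle u,\cK'u\rangle\le t\|u\|^2$.

\medskip
\noindent\textbf{The eigenvalue is small.}\ \ Let $t_1=N^{\epsilon-1}$. For $u\ne0$, the sum $N^{\epsilon/2}F_u/\langle u,(\cK+t_1)u\rangle^{1/2}$ is $\epsilon$-admissible. A feature is rare with probability at most $N^{-x_1^2/2}$. Also $\Lambda_\epsilon(x_1)-\epsilon<x_1^2/2$, by the choice of $x_1$. So~(\ref{ui}) gives $\cK-\cK'\preceq o(1)(\cK+t_1)$, that is,
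\[
\cK\preceq(1+o(1))\cK'+o(t_1).
\]
On $\mathcal W$, the Courant--Fischer theorem now gives $\gamma t\le(1+o(1))t+o(t_1)$. Hence $t=o(t_1)$, and $\langle u,\cK u\rangle\le t_1$ for all unit vectors $u\in\mathcal W$.

Let $(u_k)$ be an orthonormal basis of $\mathcal W$. The vector-valued sum $(F_{u_k}/\sqrt t)_k$ has squared norm at most $1/t\le N$, by Bessel's inequality. Its mean square is at most $3|\Gamma|t_1/t\le N^{2\epsilon}$. By~(\ref{choice}) and Lemma~\ref{sampling}(a), with $\Omega=\{|X|\notin I\}$, w.h.p.
\begin{equation}\label{common}
\langle u,\hat\cK'u\rangle\le(1+o(1))\,t\qquad\text{for all unit }u\in\mathcal W .
\end{equation}

\medskip
\noindent\textbf{The other blocks cancel the rare features.}\ \ Since $\tilde\Lambda(r_0)\le\alpha+r_0^2/2$, the expected number of rare features is at most $N^{\alpha-5\epsilon}$. So their number $q$ is $o(D)$ w.h.p.

Let $\Xi$ be the $q\times D$ matrix with entries $\sin w_j^{(i)}$, where $i$ is rare and $j\ge1$. Given the set of rare indices, these entries are independent, bounded and centered, with variance $\varsigma>1/4$. By~\cite[Theorem 4.6.1]{Ver}, the smallest singular value of $\Xi$ is at least $\sqrt{\varsigma D}-C(\sqrt q+s)$ with probability at least $1-2e^{-s^2}$. Thus it is at least $\sqrt D/2$ w.h.p.

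For $u\in\mathcal W$ we look for a correction $\tilde u=u[f,\beta]+u[f^\sharp,\beta']$, with $\beta_0=\beta_0'=0$, such that $F_{u+\tilde u}$ vanishes at every rare frequency. By~(\ref{test}), this means
\[
(\Xi\beta)_i+\ii\sin(\pi X_i/T)\,(\Xi\beta')_i=\ii F_u(w^{(i)})/f(X_i)\qquad(i\text{ rare}).
\]
On $\pm I$, the factor $|\sin(\pi X/T)|$ is bounded below, and $f^2\ge N^{\tilde\Lambda(r_0)-\alpha-\epsilon}$. Take the least-norm solutions of the real and imaginary parts. They are linear in $u$. By~(\ref{cost}) and~(\ref{choice}),
\[
\langle\tilde u,(\cK+t_0)\tilde u\rangle\le CN^{3\epsilon-\tilde\Lambda(r_0)}\sum_{i\text{ rare}}|F_u(w^{(i)})|^2\le\frac{CN^{-3\epsilon}}m\sum_{i\text{ rare}}|F_u(w^{(i)})|^2 .
\]
Sum this over the basis and use Markov's inequality. W.h.p.,
\[
\sum_k\langle\tilde u_k,(\cK+t_0)\tilde u_k\rangle\le N^{-3\epsilon}L^2t_1=o(t_0).
\]

The corrections depend only on the rare features. Given these, the other features are independent, and each has density at most $2$ with respect to the original law. Markov's inequality therefore also gives $\sum_k\langle\tilde u_k,\hat\cK'\tilde u_k\rangle=o(t_0)$ w.h.p. Uniformly over unit vectors $u\in\mathcal W$, we obtain $\|\tilde u\|=o(1)$ and, by~(\ref{common}),
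\[
\langle u+\tilde u,\hat\cK(u+\tilde u)\rangle=\langle u+\tilde u,\hat\cK'(u+\tilde u)\rangle\le(1+o(1))\,t .
\]

For $x\ge0$ we have $0\le g(x)\le1$ and $g(x)\le\frac12+\frac p4(x-1)$. It follows that $\langle u,g(\hat\cK/t)u\rangle\le\frac12+o(1)$ for all unit $u\in\mathcal W$. The Courant--Fischer theorem completes the proof.
\end{proof}

\subsubsection{Adding the second view}

\begin{thm}\label{lower}
For every $\epsilon>0$ there is $\delta>0$ such that the following holds. If $m=m(N)\to\infty$ and $m\le N^{\theta-\epsilon}$, then for large $N$ there are two-view problems in $\mathcal D_N(\rho,\sigma,\kappa)$, with at most $N^\kappa$ classes, and dimensions $l$ such that
\[
\Delta_l\ge\delta\qquad\text{and}\qquad\PP\{\|\sin\Theta_l\|=1\}\to1 .
\]
\end{thm}

\begin{proof}
By~(\ref{theta}) and~(\ref{strict}), some $\theta'\in(\theta-\epsilon,\theta)$ satisfies the hypothesis of Lemma~\ref{false} or of Lemma~\ref{missed}. The classes $\mathcal D_N$ increase with $N$. We may therefore replace $N$ by $m^{1/\theta'}$ and assume $m=N^{\theta'}$. Take the sites, the partition, $\gamma$, $l$ and $t$ from the relevant lemma. Fix a rational $\eta>0$ with $1/2<\eta^2<g(\gamma)$.

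Let $x$ be a random site. Independently of $x$, let $Y,Y'$ be uniform signs with $\E YY'=\eta$. All probabilities are rational, so the law of $(x,Y,Y')$ is the empirical law of some list of $n_1$ triples. Each triple contributes the point $x$ to view 1 and the point $Y'\in\mathbb R$ to view 2. Both points receive the label (class of $x$, $Y$). Put $\lambda=n_1t$.

Then $n/\lambda=2/t\le N$, and $s_\lambda\le\operatorname{rank}K=O(LN^\alpha)\le N^\sigma$. The number of classes is $O(LN^\alpha)$ with $\alpha<\kappa$ in Lemma~\ref{false}, and is $O(L)$ in Lemma~\ref{missed}. So the problem belongs to $\mathcal D_N(\rho,\sigma,\kappa)$.

The range of $H$ is the space of centered functions of the label. This space is the orthogonal sum $\mathcal V\oplus\mathbb RY\oplus Y\mathcal V$. The exact and random kernels of view 1 annihilate the last two summands. Those of view 2 have range $\mathbb RY'$, which is orthogonal to the first and third summands. After division by $n_1$, their eigenvalues are $\varsigma$ and $\hat\varsigma$, where $\hat\varsigma\to\varsigma$ in probability. Hence
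\[
2M=M_1\oplus\eta^2g(\varsigma/t)\oplus0,\qquad2\hat M=\hat M_1\oplus\eta^2g(\hat\varsigma/t)\oplus0 .
\]
So $Y$ is an eigenvector of both $2M$ and $2\hat M$. Since $t\to0$, both of its eigenvalues are $\eta^2-o(1)$ w.h.p.

In the case of Lemma~\ref{false}, $Y$ belongs to the exact discriminant subspace of dimension $l$, and w.h.p.\ it is orthogonal to the randomized one. In the case of Lemma~\ref{missed}, $Y$ is orthogonal to the exact subspace, and w.h.p.\ it belongs to the randomized one. Either way $\|\sin\Theta_l\|=1$ w.h.p., and
\[
2\Delta_l\ge\min\{\eta^2-\tfrac12,\ g(\gamma)-\eta^2\}-o(1).\qedhere
\]
\end{proof}

\subsection{Comparison to spectral approximation}

The same arguments give the exponent for the guarantee studied in~\cite{Avr}. In the next theorem, $K$ is the Gaussian kernel matrix of a single dataset, centered or not.

\begin{thm}\label{spectral}
Fix $\rho>0$, $0<\sigma<1$ and $\epsilon>0$. Consider datasets of any dimension with squared radius at most $\rho L$, $n/\lambda\le N$ and $s_\lambda\le N^\sigma$.
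\begin{itemize}
\item[(a)] There is $\delta>0$ such that, for large $N$ and $m\ge N^{\Lambda_\sigma(r_\sigma)+\epsilon}$, every such dataset satisfies, with probability at least $1-N^{-\delta}$,
\[
(1-N^{-\delta})(K+\lambda I)\preceq\hat K+\lambda I\preceq(1+N^{-\delta})(K+\lambda I).
\]
\item[(b)] If $m\to\infty$ and $m\le N^{\Lambda_\sigma(r_\sigma)-\epsilon}$, there are such datasets on which, for every constant $C$, the inequality $\hat K+\lambda I\preceq C(K+\lambda I)$ fails w.h.p.
\end{itemize}
\end{thm}

\begin{proof}
For (a), apply Lemma~\ref{sampling}(a) to $(K+\lambda I)^{-1/2}\Phi(w)$, where $\Phi$ is the centered or uncentered vector of exponentials.

For (b), reduce as in Theorem~\ref{lower} to $m=N^{\theta'}$ with $0<\theta'<\Lambda_\sigma(r_\sigma)$. Use the sites of Lemma~\ref{false} with $\kappa=\sigma$, and put $\lambda=nt_0$. The derivation of~(\ref{heavy}) did not use the hypothesis $\theta'>\Lambda_\sigma(r_0)$. W.h.p.\ some feature is heavy, and then~(\ref{heavy}) violates the inequality. The test function has mean zero, so centering is irrelevant.
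\end{proof}

By~(\ref{strict}), $\Lambda_\sigma(r_\sigma)=\theta(\rho,\sigma,\sigma)$. Thus KMvDA with an unrestricted number of classes has the same exponent as spectral approximation.

\section{Behavior of the Exponent}

\noindent\textbf{Number of classes.}\ \ As $\kappa\to0$, the second term in~(\ref{theta}) tends to $r_0^2/2$. By~(\ref{strict}), this is smaller than the first term. So $\theta=\Lambda_\sigma(r_0)$ for all small $\kappa$, and in this range the number of classes does not affect the exponent. The curve $\Lambda_\sigma$ increases strictly until it reaches $1$, and $r_\sigma>r_0$. Hence, whenever $\Lambda_\sigma(r_0)<1$, KMvDA with few classes needs polynomially fewer features than spectral approximation. This advantage disappears when there are as many classes as effective dimensions, as can happen when each person is a class.

\medskip
\noindent\textbf{Radius.}\ \ Formula~(\ref{Uprime}) and the identity $\int_a^bds/(sQ)=\pi/(2ab)$ give $U'\le a\sK$. If $R\to0$ with $h$ fixed, then $k\to0$, and $a\to0$ by~(\ref{param}). So $\theta\to\sigma$ as $\rho\to0$. If $R\to\infty$, then $k\to1$ and $b\to\sqrt{2h}$. For $h=1-\kappa$ this eventually gives $b<\sqrt2$, so that $\Lambda_\kappa(\sqrt2)=1$ and $\theta=1$. Thus $N^{1-o(1)}$ features are already necessary at a radius of order $\sqrt{\log N}$.

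\medskip
\noindent\textbf{Small effective dimension.}\ \ As $\sigma\to0$, the exponent tends to $\theta_0=r_0^2/2$. By~(\ref{param}), its graph is the curve
\[
\rho=\frac{(\sK-\sE)^2}{\pi\,\bigl(k^2\sK\sK'-(\sK-\sE)\sE'\bigr)},\qquad
\theta_0=\frac{\pi k^2/2}{k^2\sK\sK'-(\sK-\sE)\sE'},\qquad0<k<1 .
\]
Table~\ref{values} gives three points on it. The exponent rises quickly. For scale, a radius of one bandwidth with $N\approx4\times10^5$ corresponds to the middle column.

\begin{table}[h]
\centering
\caption{The limiting exponent $\theta_0$, evaluated from the formulas above.}\label{values}
\begin{tabular}{llll}
\toprule
$k^2$&0.1&0.5&0.9\\
\midrule
$\rho$&0.0065&0.078&0.465\\
$\theta_0$&0.483&0.756&0.951\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}

We have determined the worst-case number of random Fourier features needed by KMvDA, and by spectral approximation of the Gaussian kernel, up to a factor $N^{o(1)}$. Both answers come from one planar obstacle problem, and the upper bounds do not depend on the ambient dimension. The KMvDA results concern centered kernels and the embedding of the training set. We have not treated test points, or the normalization of feature vectors used in the experiments of~\cite{LGL}. The gap constant in Theorem~\ref{lower} depends on the parameters and on $\epsilon$, and particular datasets may need far fewer features than the worst case. Theorem~\ref{tail} is nonasymptotic and involves nothing specific to discriminant analysis, so it can also be applied to other methods built on Gaussian Fourier features.

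\end{document}
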